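# A short proof of the factor two guarantee for the stable roommates cutting-plane heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Teo and Sethuraman showed that their cutting-plane heuristic finds a stable roommates solution of at most twice the optimal cost, provided that a solution exists and the costs are non-negative and U-shaped. We give a short, self-contained proof of this theorem. The proof describes the heuristic through the median partners of each person in a fractional solution, and needs neither linear programming duality nor a case analysis of blocking pairs. Under the same assumptions, it also shows that the cuts can be avoided: one compact linear program and an arbitrary stable matching give the same guarantee.

*Keywords:* Stable matching; Cutting-plane heuristic; Linear programming; Approximation algorithm; Median

## 1. Introduction

An instance of the stable roommates problem consists of a set $V$ of $2n$ persons, each of whom ranks all the others strictly. We write $k<_i j$ when $i$ prefers $j$ to $k$. Let $M$ be a perfect matching, and let $M(i)$ be the partner of $i$. A pair $\{i,j\}$ *blocks* $M$ if $M(i)<_i j$ and $M(j)<_j i$, and $M$ is *stable* if no pair blocks it. In the optimization version, person $i$ pays $c(i,j)$ for partner $j$, and we seek a stable matching that minimizes $c(M)=\sum_i c(i,M(i))$.

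The model goes back to Gale and Shapley [6], who observed that a stable matching may fail to exist. Irving [9] gave an $O(n^2)$ algorithm that finds one or reports that there is none. Feder [5] proved that the optimization version is NP-hard. For costs that increase as the partner gets worse, 2-approximation algorithms are due to Feder and to Gusfield and Pitt [7].

Abeledo and Rothblum [1] studied a compact linear relaxation of the problem. Teo and Sethuraman [12] strengthened it with exponentially many inequalities and obtained a 2-approximation for the larger class of U-shaped costs. In [13] they turned this into a cutting-plane heuristic, and the main theorem of that paper (Theorem 3 there) is that the heuristic has the same guarantee. The approximation result has since been applied in [3,4], and Kamiyama [10] has developed the LP approach for super-stable matchings.

The proof in [13] starts from a complementary slackness lemma of [1]. It then uses an arrangement of intervals to show that the rounding map is injective, to treat three cases of blocking pairs, and to estimate the cost. That every odd cycle of the auxiliary graph yields a cut is stated there without a construction.

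The contributions of this paper are the following.

- We prove the theorem of [13] from the definitions. The auxiliary graph of the heuristic simply joins two persons when each is a median partner of the other. With this description, injectivity follows from one double count, stability from one constraint of the relaxation, and the cost bound from Markov's inequality. We also construct the cut for every odd cycle.
- We show that any point of the compact relaxation can be rounded with the help of any one stable matching. For solvable instances with non-negative U-shaped costs, this gives a polynomial-time 2-approximation that uses no cuts.

The heuristic, its cuts and the rounding at $1/2$ are due to Teo and Sethuraman. Our double count is an elementary form of the duality argument of [1], and the identity it proves is theirs. For half-integral points, essentially the same description of the auxiliary graph occurs in [2,4]. Medians of sets of stable matchings are studied in [11,12]. The idea of rounding towards a known feasible solution comes from the work of Hochbaum, Megiddo, Naor and Tamir [8] on integer programs with two variables per inequality.

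## 2. Formulation of the problem

There is one variable $x_{ij}=x_{ji}$ for each pair of distinct persons. The weights that $i$ puts on partners worse than $j$ and better than $j$ are

$$
w_i(j)=\sum_{k<_i j}x_{ik},\qquad b_i(j)=\sum_{k>_i j}x_{ik}.
$$

The relaxation $(P_{\rm FSM})$ of [1] consists of the vectors $x\ge 0$ that satisfy

$$
\sum_j x_{ij}=1\quad\text{for all } i, \tag{1}
$$

$$
w_i(j)+w_j(i)+x_{ij}\le 1\quad\text{for all } i\ne j. \tag{2}
$$

Its integral points are the incidence vectors of the stable matchings. The objective is $c(x)=\sum_i\sum_{j\ne i} c(i,j)x_{ij}$. Since $w_j(i)+x_{ij}+b_j(i)=1$, constraint (2) can be written as

$$
w_i(j)\le b_j(i). \tag{3}
$$

Call a walk $i_0,i_1,\dots$ *ascending* if $i_{k-1}<_{i_k}i_{k+1}$ at each interior position. For a closed walk of length $m$, we require this at every position, with indices modulo $m$. An ascending closed walk of odd length $m$ defines the *odd cyclic preference inequality*

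$$
\sum_{k=0}^{m-1} b_{i_k}(i_{k-1})\ge\frac{m+1}{2}. \tag{4}
$$

This is inequality (5) of [13], rewritten by means of (1). Every stable matching satisfies it. Indeed,

$$
1-b_{i_k}(i_{k-1})\le w_{i_k}(i_{k+1})\le b_{i_{k+1}}(i_k),
$$

so consecutive terms of (4) add up to at least 1. The sum is therefore at least $m/2$, and for a matching it is an integer. Adding all the inequalities (4) to $(P_{\rm FSM})$ gives the relaxation $(P_{\rm SR})$.

Now fix $x\in(P_{\rm FSM})$. We call $j$ a *median* of $i$ if $w_i(j)\le 1/2$ and $b_i(j)\le 1/2$. As for any probability distribution on an ordered set, the medians of $i$ form an interval of $i$'s list. Its worst member $\ell(i)$ and its best member $u(i)$ are characterized by

$$
\begin{aligned}
j=\ell(i)&\iff w_i(j)<\tfrac12\ \text{ and }\ b_i(j)\le\tfrac12,\\
j=u(i)&\iff w_i(j)\le\tfrac12\ \text{ and }\ b_i(j)<\tfrac12 .
\end{aligned}\tag{5}
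$$

In both cases $x_{ij}>0$.

**Lemma 1.** *The maps $\ell$ and $u$ are mutually inverse permutations of $V$.*

**Proof.** For each $i$, we have $\sum_j x_{ij}w_i(j)=\sum_j x_{ij}b_i(j)$, because both sides equal the sum of $x_{ij}x_{ik}$ over the unordered pairs $\{j,k\}$ with $j\neq k$. Summing over $i$ and using $x_{ij}=x_{ji}$ gives

$$
\sum_i\sum_{j\ne i}x_{ij}\bigl(b_j(i)-w_i(j)\bigr)=0 .
$$

By (3), no term is negative. Hence $x_{ij}>0$ implies $w_i(j)=b_j(i)$ and $b_i(j)=w_j(i)$. By (5), $j=\ell(i)$ is then equivalent to $i=u(j)$. Thus $u(\ell(i))=i$ for every $i$, and the lemma follows since $V$ is finite. □

## 3. Cutting-plane heuristic

Let $G(x)$ be the graph on $V$ in which $i$ and $j$ are adjacent when each is a median of the other. By Lemma 1, every $i$ is adjacent to $\ell(i)$ and to $u(i)$. The heuristic of [13] now reads as follows.

*Step 1.* Minimize $c(x)$ over $(P_{\rm FSM})$ and the cuts added so far. If this LP is infeasible, report that there is no stable matching.

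*Step 2.* For the optimal solution $x$, compute $\ell$, $u$ and $G(x)$.

*Step 3.* If $G(x)$ has an odd cycle, use it to construct an inequality (4) violated by $x$ (Lemma 4 below). Add this cut and return to Step 1.

*Step 4.* Otherwise, take any bipartition $(A,B)$ of $G(x)$, and match each $i\in A$ to $\ell(i)$.

To compare this with [13], note that the maps called *match* and *prematch* there are $\ell$ and $\ell^{-1}=u$. The auxiliary graph $G'$ used there consists of the pairs $\{i,\ell(i)\}$ and of the pairs with $\ell(i)<_i j\le_i u(i)$ and $\ell(j)<_j i\le_j u(j)$. Together, these are exactly the edges of $G(x)$.

The costs are *U-shaped* if, along each person's list, they are non-increasing up to some position and non-decreasing from that position on. We allow ties. We also require $c\ge0$, an assumption used implicitly in [13].

**Theorem 2** (Teo and Sethuraman [13]). *Let the costs be non-negative and U-shaped. The heuristic terminates, and it reports infeasibility exactly when there is no stable matching. Otherwise it returns a stable matching $M$ with*

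$$
c(M)\le 2c(x)\le 2\,\mathrm{OPT},
$$

*where $x$ is the last LP solution and $\mathrm{OPT}$ is the least cost of a stable matching.*

The next three subsections deal in turn with the cost, the cuts and stability. In each of them, $x$ is an arbitrary point of $(P_{\rm FSM})$.

### 3.1. Rounding

**Lemma 3.** *If the costs are non-negative and U-shaped, and $j$ is a median of $i$, then*

$$
c(i,j)\le 2\sum_k c(i,k)x_{ik}.
$$

**Proof.** Each of the sets $\{k:k\le_i j\}$ and $\{k:k\ge_i j\}$ carries weight at least $1/2$. On one of them, every cost $c(i,k)$ is at least $c(i,j)$. □

### 3.2. Testing for violated inequalities

**Lemma 4.** *If $G(x)$ has an odd cycle, then $x$ violates (4) for some ascending closed walk of odd length at most $2n(4n+1)$.*

**Proof.** It suffices to find such a walk inside $G(x)$, since every term of (4) is then at most $1/2$.

A vertex $v$ of the odd cycle has two distinct medians, so $\ell(v)\ne u(v)$. Its orbit under $u$ therefore has at least three elements. The closed walk

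$$
O_v=(v,\,u(v),\,u^2(v),\,\dots,\,\ell(v),\,v)
$$

is ascending, because it enters each of its vertices $p$ from $\ell(p)$ and leaves for $u(p)>_p\ell(p)$. If one of these walks has odd length, we are done.

Suppose that they all have even length. Go round the odd cycle, and replace each step from $v$ to $v'$ by a walk, as follows.

- If $v'=\ell(v)$, use $O_v$ without its last step.
- If $v'\ne\ell(v)$, use $O_v$, then the step from $v$ to $v'$, then $O_{v'}$. Here $\ell(v)<_v v'$. Lemma 1 gives $v\ne u(v')$, so also $v<_{v'}u(v')$.

Each replacement is ascending and has odd length at most $4n+1$. It starts with the step from $v$ to $u(v)$, and ends with the step from $\ell(v')$ to $v'$. Hence the replacements join up into an ascending closed walk of odd length at most $2n(4n+1)$. □

### 3.3. Constructing a stable matching

**Lemma 5.** *Let $(A,B)$ be a bipartition of $G(x)$. Put $M(i)=\ell(i)$ for $i\in A$ and $M(i)=u(i)$ for $i\in B$. Then $M$ is a stable matching.*

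**Proof.** Since $M(i)$ is adjacent to $i$, it lies in the other class. Lemma 1 then gives $M(M(i))=i$, so $M$ is a perfect matching.

Suppose that $\{i,j\}$ blocks $M$. Each of the two prefers the other to a median, so $w_i(j)\ge1/2$ and $w_j(i)\ge1/2$. By (2), both are equal to $1/2$. Thus $i$ and $j$ are medians of each other, and so one of them lies in $B$. That person already has his or her best median, a contradiction. □

**Proof of Theorem 2.** The cuts of Lemma 4 come from a finite family, and none is added twice, so the heuristic terminates. Every stable matching satisfies all the cuts. Hence a report of infeasibility is correct, and if a stable matching exists, then $c(x)\le\mathrm{OPT}$. If Step 4 is reached, its output $M$ is stable by Lemma 5. Everyone is matched to a median, so summing Lemma 3 over $V$ gives $c(M)\le2c(x)$. □

The particular cuts matter only for termination. The guarantee on the output holds for any cuts that are valid for all stable matchings.

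## 4. Applications of the median approach

The feasibility criterion of [12], which is quoted without proof as Theorem 2 of [13], follows at once.

**Corollary 6.** *$(P_{\rm SR})$ is non-empty if and only if there is a stable matching.*

**Proof.** Every stable matching lies in $(P_{\rm SR})$. Conversely, if $x\in(P_{\rm SR})$, then $G(x)$ is bipartite by Lemma 4, and Lemma 5 gives a stable matching. □

The heuristic needs cuts only because a person may have several medians. If all medians are unique, then $G(x)$ is itself a perfect matching, and Lemma 5 says that it is stable. Any stable matching can be used to break the ties.

**Theorem 7.** *Let $x\in(P_{\rm FSM})$, and let $N$ be a stable matching. Let $M(i)$ be the middle one of $\ell(i)$, $N(i)$, $u(i)$ in the order $\le_i$, counting repetitions. Then $M$ is a stable matching in which everyone is matched to a median for $x$. If the costs are non-negative and U-shaped, then $c(M)\le2c(x)$.*

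**Proof.** Let $\chi^N$ be the incidence vector of $N$. For small $\varepsilon>0$, put

$$
y=(1-\varepsilon)x+\varepsilon\chi^N\in(P_{\rm FSM}),
$$

and write $w'$, $b'$ for the weights computed from $y$. Fix $i$ and let $j=M(i)$. Since $\ell(i)\le_i j\le_i u(i)$, person $j$ is a median of $i$ for $x$.

If $N(i)<_i j$, then $j=\ell(i)$. In this case $w_i(j)<1/2$, so $w'_i(j)<1/2$ when $\varepsilon$ is small. If $N(i)\ge_i j$, then $w'_i(j)=(1-\varepsilon)w_i(j)<1/2$. By symmetry, $b'_i(j)<1/2$ as well.

By (5), $M(i)$ is the only median of $i$ for $y$. So $G(y)$ has maximum degree one and is bipartite, and Lemma 5 applied to $y$ shows that $M$ is a stable matching. The cost bound is Lemma 3 applied to $x$. □

For non-negative U-shaped costs, we thus have the following polynomial-time 2-approximation algorithm.

*Step 1.* Find a stable matching $N$ by Irving's algorithm [9], or stop if there is none.

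*Step 2.* Minimize $c(x)$ over $(P_{\rm FSM})$, which has $O(n^2)$ variables and constraints.

*Step 3.* Return the matching $M$ of Theorem 7.

Its analysis uses only Lemmas 1, 3 and 5. It also shows that, on solvable instances with such costs, the optimum is already within a factor of two of the value of $(P_{\rm FSM})$.

Finally, Lemma 3 bounds each person's cost separately. Let $r(i,j)$ be the rank of $j$ in the list of $i$, and let $\alpha,\beta\ge0$. The balanced model of [13] minimizes

$$
\alpha\sum_i\sum_j r(i,j)x_{ij}+\beta\max_i\sum_j r(i,j)x_{ij},
$$

which is a linear program after one variable is added for the maximum. Ranks are non-negative and U-shaped, so matching everyone to a median at most doubles each of the two terms. On solvable instances, both the heuristic and the algorithm above, run with this objective, therefore return a solution within twice the optimum. This recovers Theorem 7 of [13].

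## 5. Conclusions

For non-negative U-shaped costs, the guarantee of the Teo–Sethuraman heuristic rests on three facts: the worst and best medians are inverse permutations, a pair that blocks a matching of medians consists of mutual medians, and a median costs at most twice the average. The odd cyclic preference inequalities serve to certify infeasibility and to resolve ties between medians. Once one stable matching is known, they are not needed for the factor of two. We give no polynomial bound on the number of cuts used by the original heuristic, whereas the algorithm of Section 4 solves a single LP.
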